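# A CHORD METHOD FOR CONVEX–CONCAVE PROBLEMS WITH UNKNOWN SPLITTING AND POSSIBLY SINGULAR HESSIANS

Claude

*Autonomous unpublished manuscript*

Planar conjugate gradient methods find the stationary point of an indefinite quadratic without being told along which directions it is convex or concave. To our knowledge, all existing nonlinear guarantees of this kind require a nondegeneracy condition on the Hessian. We show that convex–concave functions need no such condition. Let $f$ have an $L$-Lipschitz gradient, be convex along an unknown subspace and concave along its orthogonal complement, and have a stationary point within distance $D$ of the starting point. A deterministic algorithm finds a point with gradient norm at most $\varepsilon LD$ after $O(\varepsilon^{-14})$ exact gradient evaluations, whatever the dimension.

We also prove that no deterministic method has a dimension-free bound if the two subspaces are merely complementary, or if the gradient is replaced by a general map that is monotone up to an unknown reflection. The exponent 14 is far from the known lower bound, whose exponent is 1.

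*Keywords:* Indefinite problems; Planar methods; Convex–concave functions; Singular Hessians; Oracle complexity

*AMS Subject Classification:* 90C30, 90C47, 90C60

## 1 INTRODUCTION

We study how many gradient evaluations are needed to solve approximately the equation

$$\nabla f(y)=0,\qquad y\in\mathbb R^n, \tag{1}$$

when $n$ is large and $f$ has curvature of both signs. Our hypothesis is the following.

**Assumption A** *The gradient of $f:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz. There is a subspace $S$ such that $f$ is convex on every translate of $S$ and concave on every translate of $S^\perp$. Equation (1) has a solution $y^*$ with $\|y^*-y_0\|\le D$, where $y_0$ is the starting point.*

The algorithm is told *nothing about $S$*, not even its dimension.

The model case is Newton's equation with a symmetric indefinite matrix $A$. Whenever it is solvable it satisfies Assumption A, with $S$ spanned by the eigenvectors of the nonnegative eigenvalues. The planar conjugate gradient methods of Luenberger [8] and Fasano [4], like the Lanczos-based methods of Ref. [12], never compute this subspace. When a direction $p$ has zero curvature, algorithm CG_Plan of Ref. [4] continues along the *fellow direction* $Ap$. That step relies on $A$ being nonsingular, and the associated truncated Newton scheme leaves its inner iteration if $Ap=0$.

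For solvable linear systems, singularity is harmless. Krylov methods reach the residual $\varepsilon LD$ in $O(1/\varepsilon)$ products, which is optimal for deterministic methods in high dimension [10]. If $f$ is not quadratic but $S$ is known, one can descend along $S$ and ascend along $S^\perp$. This gives the extragradient method [6] and its anchored variant [17], which also attains $O(1/\varepsilon)$. The negative stepsize schedules of Ref. [14] likewise treat the two blocks differently.

If $f$ is not quadratic and $S$ is unknown, two difficulties arise.

- **Local information may give no direction.** Let $f(y_1,y_2)=h(y_1)-h(y_2)$, where $h$ is the Huber function. Where $|y_1|,|y_2|>1$, the Hessian vanishes and the gradient does not. Every fellow direction is zero there, and every such point is a local minimizer of $\|\nabla f\|$.
- **Regularization is unavailable.** The usual remedy for degeneracy adds a small quadratic that is positive on $S$ and negative on $S^\perp$. Forming it requires $S$.

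Accordingly, the known guarantees that do not use $S$ assume nondegeneracy. Li and Fukushima [7] treat symmetric nonlinear equations with uniformly nonsingular Jacobians. Abernethy, Lai and Wibisono [1] prove linear convergence of gradient descent on $\|\nabla f\|^2$, under conditions that make the Hessian Lipschitz continuous and uniformly nonsingular. The closest work is that of Su, Zhang and Zhao [15]. They descend a merit function built from proximal steps, and obtain a dimension-free bound with no modulus of continuity for the Hessian. They still require uniform nondegeneracy, although not convexity–concavity. We know of no dimension-free bound, of any size, under Assumption A alone.

Our main result, Theorem 3.2, gives a polynomial one: *under Assumption A, a deterministic method finds $y$ with $\|\nabla f(y)\|\le\varepsilon LD$ in $O(\varepsilon^{-14})$ gradient evaluations.* It stores a fixed number of vectors and uses neither function values nor Hessians.

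The method replaces $Ap$ by gradient differences across chords parallel to $p$, some of them very long. It then follows the Newton homotopy $\nabla f(y)=(1-t)\nabla f(y_0)$ [11], with $p$ measuring the error. Descent on the error may stall. The central fact, Theorem 3.1, is that wherever it stalls, the error is almost orthogonal to $\nabla f(y_0)$. Advancing the homotopy therefore hardly increases the error, which is still small at $t=1$.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, arithmetic is exact, and constants in $O(\cdot)$ are absolute. Section 2 describes the algorithm and Section 3 analyzes it. Section 4 removes the need to know $D$. Section 5 shows that two features of Assumption A are essential, with proofs in the Appendix.

## 2 CHORD ALGORITHM: PRELIMINARIES

In Sections 2 and 3 we replace $f$ by $x\mapsto f(y_0+Dx)/(LD^2)$. Then $F=\nabla f$ is $1$-Lipschitz, the starting point is $0$, and $F(x^*)=0$ for some $\|x^*\|\le1$. We put $g=F(0)$, so that $\|g\|\le 1$.

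For $\theta>0$, let $C_\theta(x,p)$ be the chord with endpoints $x\pm\theta p$, and define

$$m_\theta=\frac{F(x+\theta p)+F(x-\theta p)}2,\qquad c_\theta=\frac{F(x+\theta p)-F(x-\theta p)}{2\theta},$$

$$\varphi_\theta(x,p)=\frac{f(x+\theta p)-f(x-\theta p)}{2\theta}-\langle g,p\rangle .$$

Then $\nabla_x\varphi_\theta=c_\theta$ and $\nabla_p\varphi_\theta=m_\theta-g$. For a quadratic with Hessian $A$, every $c_\theta$ equals the fellow direction $Ap$. We also use the *outer chord* $C^\circ=C_1(2x,p)$ and mark its quantities with a circle, as in $m^\circ$ and $c^\circ$.

Fix an integer $N\ge200$ and set

$$\delta=1/N,\qquad a=\delta^{-2},\qquad b=\delta^{-3},\qquad \tau=\delta^{8},\qquad\Theta=\{1,a,b\}.$$

For $0\le t\le1$ consider

$$\Lambda_t(x,p)=\sum_{\theta\in\Theta}\frac{\varphi_\theta(x,p)}{\theta}+\delta\,\varphi_1(2x,p)+t\langle g,p\rangle-4\|p\|^2+\frac\tau2\|x\|^2. \tag{2}$$

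Its partial gradients, which together cost eight evaluations of $F$, are

$$r=\nabla_p\Lambda_t=\sum_{\theta\in\Theta}\frac{m_\theta-g}{\theta}+\delta(m^\circ-g)+tg-8p, \tag{3}$$

$$\zeta=\nabla_x\Lambda_t=\sum_{\theta\in\Theta}\frac{c_\theta}{\theta}+2\delta c^\circ+\tau x. \tag{4}$$

**Algorithm Chord**

> **step 1:** Set $x=p=0$ and $t=\delta$.
>
> **step $k$:** Compute $r$ and $\zeta$ from (3) and (4).
> **If** $\max\{\|r\|,\|\zeta\|\}\le\tau$, go to step $k_C$.
> **Else if** $\|r\|>\|\zeta\|/2$, go to step $k_A$. **Else** go to step $k_B$.
>
> **step $k_A$ (chord step):** $p\leftarrow p+r/12$; repeat step $k$.
>
> **step $k_B$ (fellow step):** $x\leftarrow x-\zeta/16$; repeat step $k$.
>
> **step $k_C$ (homotopy step):** **If** $t=1$, return $x$. **Else** $t\leftarrow t+\delta^2$; repeat step $k$.

The term with $\theta=1$ makes $8p$ roughly the error $F(x)-(1-t)g$. Maximized over $p$, it gives a merit function in the spirit of Ref. [15]. Gradient differences across short chords also appear in Refs. [5,7].

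The other terms deal with degeneracy. The chord $C_b$ reaches across flat regions, and its weight $1/b$ keeps $\Lambda_t$ concave in $p$. The chord $C_a$ links it to $C_1$. The outer chord will let us compare $C_b$ with the points $0$ and $x^*$ even when $x$ is far from both.

For the analysis only, let $J$ equal the identity on $S$ and minus the identity on $S^\perp$. This matrix is symmetric and orthogonal. Define

$$Q(z,z')=\langle J(z-z'),F(z)-F(z')\rangle .$$

Part (a) of the next lemma is the standard argument for the monotonicity of $JF$ [13], and part (c) is a quantitative form of Minty's argument [9].

**LEMMA 2.1** *For all $z,z'\in\mathbb R^n$:*

(a) $\big|f(z')-f(z)-\tfrac12\langle F(z)+F(z'),z'-z\rangle\big|\le\tfrac12Q(z,z')$. *In particular, $Q\ge0$.*

(b) $|\langle g,z\rangle+\langle F(z),x^*\rangle-\langle g,x^*\rangle|\le Q(0,x^*)+Q(x^*,z)+Q(z,0)$.

(c) *If $Z$ is a random vector with finitely many values and $Z'$ is an independent copy, then* $\|F(\mathbb EZ)-\mathbb EF(Z)\|^2\le2\,\mathbb EQ(Z,Z')$.

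*Proof* (a) Write $z'-z=d_++d_-$ with $d_+\in S$ and $d_-\in S^\perp$. Concavity and convexity give

$$f(z+d_-)-f(z)\le\langle F(z),d_-\rangle,\qquad f(z')-f(z+d_-)\le\langle F(z'),d_+\rangle .$$

The right-hand sides add up to $\frac12\langle F(z)+F(z'),z'-z\rangle+\frac12Q(z,z')$. Exchanging $z$ and $z'$ gives the other bound.

(b) Add (a) over the sides of the triangle $0,x^*,z$. The values of $f$ cancel.

(c) Put $\bar z=\mathbb EZ$, $w=F(\bar z)-\mathbb EF(Z)$ and $d=-Jw/2$. Expanding the expectation and using the Lipschitz property,

$$0\le\mathbb EQ(\bar z+d,Z)=\langle Jd,F(\bar z+d)-\mathbb EF(Z)\rangle+\tfrac12\mathbb EQ(Z,Z')\le-\tfrac14\|w\|^2+\tfrac12\mathbb EQ(Z,Z').\qquad\blacksquare$$

Set $q_\theta=\langle Jp,c_\theta\rangle$, so that $Q(x+\theta p,x-\theta p)=4\theta^2q_\theta$. We call $e_\theta=\theta^2q_\theta$ the *defect* of $C_\theta$. Along a chord of small defect, $F$ is almost affine.

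**LEMMA 2.2** *For $0<\eta\le\theta$ we have $\|c_\theta\|\le\|p\|$, $\;0\le q_\theta\le\|p\|^2$, and*

$$\|m_\theta-F(x)\|\le\min\{\theta\|p\|,\,2\sqrt{e_\theta}\}, \tag{5}$$

$$\|c_\eta-c_\theta\|\le4\sqrt{\theta q_\theta/\eta}. \tag{6}$$

*Proof* Everything except (6) follows from the Lipschitz property, from $Q\ge0$, and from Lemma 2.1(c) with $Z$ uniform on the two endpoints.

Write $F_\sigma=F(x+\sigma p)$. Since $Q\ge0$, the function $\sigma\mapsto\langle Jp,F_\sigma\rangle$ is nondecreasing. Hence $Q(x-\eta p,x+\theta p)\le2(\theta+\eta)\theta q_\theta$.

Let $Z$ equal $x+\theta p$ with probability $\lambda=2\eta/(\theta+\eta)$, and $x-\eta p$ otherwise. Its mean is $x+\eta p$, so Lemma 2.1(c) gives

$$\|2\eta c_\eta-\lambda(F_\theta-F_{-\eta})\|\le4\sqrt{\theta\eta q_\theta}.$$

Replacing $p$ by $-p$ gives the same bound for $2\eta c_\eta-\lambda(F_\eta-F_{-\theta})$. These two vectors add up to $2\lambda\theta(c_\eta-c_\theta)$, and $\lambda\theta\ge\eta$. This proves (6). ∎

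Finally, regard a single point as a chord with defect zero. Take two chords $C,C'$ with centers $z,z'$, mean gradients $m,m'$ and defects $e,e'$. Let $\bar Q(C,C')$ be the average of $Q$ over the pairs formed by one endpoint of each. Direct expansion gives

$$\bar Q(C,C')=\langle J(z-z'),m-m'\rangle+e+e'\ \ge\ 0. \tag{7}$$

## 3 CONVERGENCE PROPERTIES

We first describe the points at which the algorithm advances the homotopy.

**THEOREM 3.1** *Let Assumption A hold, with the normalization of Section 2. Suppose that*

$$\delta\le t\le1,\qquad\|r\|\le\tau,\qquad\|\zeta\|\le\tau,\qquad\|p\|\le4\delta,\qquad\tau\|x\|^2\le1. \tag{8}$$

*Then*

$$\|F(x)\|\le2(1-t)+186\delta\qquad\text{and}\qquad|\langle g,p\rangle|\le27\delta^2. \tag{9}$$

*Proof* Note that $\tau\|x\|\le\sqrt\tau=\delta^4$. By (7), the following quantities are nonnegative:

$$\begin{aligned}
G_0&=\bar Q(C_1,0)=\langle Jx,m_1-g\rangle+q_1,\\
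G_*&=\bar Q(C_1,x^*)=\langle J(x-x^*),m_1\rangle+q_1,\\
G^\circ&=\bar Q(C^\circ,0)=2\langle Jx,m^\circ-g\rangle+q^\circ .
\end{aligned}$$

*Step 1: a joint bound on the defects, $G_*$ and $G^\circ$.* We have

$$\langle Jx,m_1-(1-t)g\rangle=(1-t)G_0+tG_*-q_1+t\langle Jx^*,m_1\rangle\ \ge\ tG_*-q_1-\|m_1\|.$$

For $\theta\in\{a,b\}$, the inequality $\bar Q(C_\theta,0)\ge0$ reads $\theta^{-1}\langle Jx,m_\theta-g\rangle\ge-\theta q_\theta$. Taking the inner product of (3) with $Jx$ therefore gives

$$8\langle Jx,p\rangle\ \ge\ tG_*+\frac\delta2(G^\circ-q^\circ)-\sum_{\theta\in\Theta}\theta q_\theta-\|m_1\|-\delta^4. \tag{10}$$

Taking the inner product of (4) with $(8/\tau)Jp$, and using the symmetry of $J$, gives

$$8\|p\|\ \ge\ \frac8\tau\sum_{\theta\in\Theta}\frac{q_\theta}\theta+\frac{16\delta}\tau q^\circ+8\langle Jx,p\rangle. \tag{11}$$

Insert (10) in (11). For $\theta\in\Theta$ we have $\theta\le1/(\tau\theta)$, and the total coefficient of $q^\circ$ is positive. Also $\|m_1\|\le\|F(x)\|+\|p\|$ and $9\|p\|+\delta^4\le37\delta$. Hence

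$$\frac7\tau\sum_{\theta\in\Theta}\frac{q_\theta}\theta+tG_*+\frac\delta2G^\circ\ \le\ \beta,\qquad\text{where }\ \beta=\|F(x)\|+37\delta. \tag{12}$$

*Step 2: the bound on $F(x)$.* Let $Z$ equal $0$ with probability $1/2$, and each of $2x\pm p$ with probability $1/4$. Then $\mathbb EZ=x$, $\mathbb EF(Z)=(g+m^\circ)/2$ and $2\,\mathbb EQ(Z,Z')=G^\circ+q^\circ$. By Lemma 2.1(c),

$$\|m^\circ-g-2(F(x)-g)\|\le2\sqrt{G^\circ}+2\|p\|.$$

Put $W=1+1/a+1/b+2\delta$, which lies in $[1,1+3\delta]$. Together with (5), the last estimate turns (3) into

$$\|WF(x)-(W-t)g\|\le\|r\|+(11+2\delta)\|p\|+2\delta\sqrt{G^\circ}.$$

Thus $\|F(x)\|\le1-t+52\delta+2\delta\sqrt{G^\circ}$. By (12),

$$2\delta\sqrt{G^\circ}\le2\sqrt{2\delta\beta}\le\beta/2+4\delta .$$

It follows that $\beta\le2(1-t)+186\delta$, which proves the first part of (9).

In particular $\beta\le3$. Since $t\ge\delta$, inequality (12) yields

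$$q_\theta\le\frac{\tau\theta}2\quad(\theta\in\Theta),\qquad e_b\le\frac1{2\delta},\qquad G_*\le\frac3\delta,\qquad G^\circ\le\frac6\delta. \tag{13}$$

*Step 3: the vector $c_b$ is small.* Since $\tau a^2=\tau b^2/a=\delta^4$, relations (6) and (13) give

$$\|c_1-c_a\|\le3\delta^2,\qquad\|c_a-c_b\|\le3\delta^2 .$$

Rewrite (4) as

$$\Big(1+\frac1a+\frac1b\Big)c_b=\zeta-(c_1-c_b)-\frac{c_a-c_b}a-2\delta c^\circ-\tau x .$$

Using $\|c^\circ\|\le\|p\|\le4\delta$, we obtain

$$\|c_b\|\le\tau+6\delta^2+3\delta^4+8\delta^2+\delta^4\le15\delta^2. \tag{14}$$

*Step 4: comparison of $C_b$ with $0$ and $x^*$.* By (7),

$$\bar Q(C^\circ,C_b)=\langle Jx,m^\circ-m_b\rangle+q^\circ+e_b\ge0 .$$

Consequently, by (13),

$$\bar Q(C_b,0)=\langle Jx,m_b-g\rangle+e_b\le\frac{G^\circ+q^\circ}2+2e_b\le\frac4\delta+8\delta^2 .$$

Again from (7), and then from (5) and (13),

$$\bar Q(C_b,x^*)-\bar Q(C_b,0)=G_*-G_0+\langle Jx^*,m_1-m_b\rangle\le\frac3\delta+4\delta+\sqrt{2/\delta}.$$

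Since $Q(0,x^*)\le1$ and $\delta\le1/200$, these bounds give

$$Q(0,x^*)+\bar Q(C_b,x^*)+\bar Q(C_b,0)\le12/\delta. \tag{15}$$

Apply Lemma 2.1(b) at $z=x+bp$ and at $z=x-bp$, and take half the difference of the expressions inside the absolute values. By (15),

$$b\,\big|\langle g,p\rangle+\langle c_b,x^*\rangle\big|\le12/\delta .$$

With $b=\delta^{-3}$ and (14), this gives $|\langle g,p\rangle|\le12\delta^2+15\delta^2$. ∎

The hypothesis $\|p\|\le4\delta$ alone would only give $|\langle g,p\rangle|\le4\delta$. The extra factor $\delta$ in (9) is what keeps (8) valid along the whole homotopy.

**THEOREM 3.2** *Let Assumption A hold, with $L$ and $D$ known. Let $0<\varepsilon\le1$ and $N=\lceil200/\varepsilon\rceil$. Algorithm Chord stops after at most $22000\,N^{14}$ gradient evaluations. In the original variables, its output $y=y_0+Dx$ satisfies*

$$\|\nabla f(y)\|\le\varepsilon LD .$$

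*Proof* The vector $m_\theta$ is $1$-Lipschitz in $x$ and $\theta$-Lipschitz in $p$. The vector $c_\theta$ is $(1/\theta)$-Lipschitz in $x$ and $1$-Lipschitz in $p$. By (3), $r+8p$ is then $4$-Lipschitz in $p$, so $\Lambda_t(x,\cdot)$ is $4$-strongly concave with a $12$-Lipschitz gradient. Moreover, $r$ is $2$-Lipschitz in $x$, and $\zeta$ is $2$-Lipschitz in each of $x$ and $p$.

Let $U_t(x)=\max_p\Lambda_t(x,p)$, with maximizer $\hat p=\hat p(x,t)$. By strong concavity, $\hat p$ is $\frac12$-Lipschitz in $x$. Hence $\nabla U_t(x)=\nabla_x\Lambda_t(x,\hat p)$ is $3$-Lipschitz, and

$$\|p-\hat p\|\le\|r\|/4,\qquad\|\nabla U_t(x)-\zeta\|\le\|r\|/2. \tag{16}$$

We use the potential $V=2U_t(x)-\Lambda_t(x,p)$, of a type familiar from descent–ascent methods [16]. Since $\Lambda_t(x,0)=\frac\tau2\|x\|^2$, strong concavity gives

$$V\ \ge\ U_t(x)\ \ge\ \frac\tau2\|x\|^2+2\|\hat p\|^2\ \ge\ 0. \tag{17}$$

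*Steps $k_A$ and $k_B$.* A step $k_A$ leaves $U_t(x)$ unchanged and increases $\Lambda_t$ by at least $\|r\|^2/24$.

At a step $k_B$, relation (16) gives $\|\nabla_xV-\zeta\|\le\|r\|\le\|\zeta\|/2$. Since $\nabla_xV$ is $8$-Lipschitz in $x$, the step decreases $V$ by at least

$$\frac{\|\zeta\|^2}{32}-\frac{4\|\zeta\|^2}{256}=\frac{\|\zeta\|^2}{64}.$$

In either case $V$ decreases by at least

$$\max\{\|r\|,\|\zeta\|\}^2/96\ \ge\ \tau^2/96. \tag{18}$$

*Steps $k_C$.* For $\Delta\ge0$ we have $\Lambda_{t+\Delta}=\Lambda_t+\Delta\langle g,p\rangle$. Strong concavity and $\|g\|\le1$ then give

$$U_{t+\Delta}(x)\le U_t(x)+\Delta\langle g,\hat p\rangle+\Delta^2/8. \tag{19}$$

For $t=0$ and $x=0$, formula (3) shows that $\hat p=0$, so $U_0(0)=0$. By (19), the initial value of $V$ is at most $\delta^2/4$.

Suppose that the algorithm enters a step $k_C$ with $V\le28\delta^2$. By (16) and (17),

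$$\|p\|\le\sqrt{14}\,\delta+\tau/4\le4\delta,\qquad\tau\|x\|^2\le56\delta^2\le1 .$$

Thus (8) holds. By (19), (16) and Theorem 3.1, increasing $t$ by $\delta^2$ increases $V$ by at most

$$\delta^2\big(\langle g,p\rangle+\tau/2+\delta^2/4\big)\le27.5\,\delta^4 .$$

The parameter $t$ is increased at most $N^2-N$ times. By induction, the initial value of $V$ plus the sum of all its increases is at most $\delta^2/4+27.5\,\delta^2\le28\delta^2$, and (8) holds at every step $k_C$.

*Conclusion.* By (17) and (18), there are at most $96\cdot28\,\delta^2/\tau^2=2688\,N^{14}$ steps $k_A$ and $k_B$. The algorithm therefore stops, after at most

$$1+8(2688\,N^{14}+N^2)\le22000\,N^{14}$$

evaluations. At that moment $t=1$, and Theorem 3.1 gives $\|F(x)\|\le186\delta\le\varepsilon$. ∎

We add three comments.

1. The output has a small gradient but need not be close to $y^*$. Relation (17) only gives $\|y-y_0\|\le8N^3D$.

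2. Assumption A covers every solvable symmetric linear system. The lower bound $\Omega(1/\varepsilon)$ of Ref. [10] for deterministic methods therefore applies, when the dimension is large enough.

3. For twice continuously differentiable $f$, a subspace $S$ as in Assumption A exists exactly when $H\nabla f$ is monotone for some symmetric nonsingular $H$. One direction is Lemma 2.1(a), with $H=J$. For the other, let $S$ be the positive spectral subspace of $H$, and let $H_+$ and $A_+$ be the compressions of $H$ and $\nabla^2f(y)$ to $S$. Monotonicity gives $H_+A_++A_+H_+\succeq0$. Testing this on eigenvectors of $A_+$ shows that $A_+\succeq0$. The same argument gives concavity along $S^\perp$. Thus Theorem 3.2 needs neither $H$ nor a bound on its condition number.

## 4 IMPLEMENTATION WITHOUT A BOUND ON THE DISTANCE

The parameter $D$ can be found by doubling. Restarts then give a linear rate under an error bound, a condition that allows singular Hessians and nonisolated solutions. We return to the original variables and write $Y^*$ for the solution set of (1).

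**THEOREM 4.1** *Let Assumption A hold, with only $L$ known, and put $D^*=\operatorname{dist}(y_0,Y^*)$. Let $0<\eta<\|\nabla f(y_0)\|$.*

(a) *A point with $\|\nabla f(y)\|\le\eta$ can be found deterministically with $O\big((LD^*/\eta)^{14}\big)$ gradient evaluations.*

(b) *Suppose also that, for some unknown $\mu>0$, we have $\operatorname{dist}(y,Y^*)\le\|\nabla f(y)\|/\mu$ whenever $\|\nabla f(y)\|\le\|\nabla f(y_0)\|$. Then such a point can be found with*

$$O\big((L/\mu)^{14}\,\lceil\log_2(\|\nabla f(y_0)\|/\eta)\rceil\big)$$

*gradient evaluations.*

*Proof* (a) For $j=1,2,\dots$, run algorithm Chord from $y_0$ with $D=2^j\eta/L$ and $N=200\cdot2^j$. Interrupt the run if it exceeds $22000\,N^{14}$ evaluations, and otherwise test its output. By Theorem 3.2 the test succeeds as soon as $D\ge D^*$.

Since $LD^*\ge\|\nabla f(y_0)\|>\eta$, this happens with $2^j\le2LD^*/\eta$. The costs of the runs form a geometric series.

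(b) Apply (a) repeatedly from the current point, with tolerance equal to half the current gradient norm. In each application, the ratio appearing in (a) is at most $2L/\mu$. ∎

## 5 ROLE OF THE HYPOTHESES

Much of Section 3 uses only the monotonicity of $JF$. That $F$ is a gradient enters through the function (2) and Lemma 2.1(b). Orthogonality of the two subspaces makes $J$ symmetric and norm preserving. The next theorem shows that neither feature can be dropped, even for a fixed accuracy. We count the output of an algorithm as one of its queries.

**THEOREM 5.1** *Fix an integer $T\ge1$ and a deterministic algorithm.*

(a) *Suppose that the algorithm evaluates a map $F:\mathbb R^n\to\mathbb R^n$, with $n=4T+2$. There are an affine isometry $F$ with a zero of norm $1$, and a symmetric orthogonal matrix $J$, such that $JF$ is monotone and $\|F\|\ge1$ at the first $T$ queries.*

(b) *Suppose that the algorithm evaluates $f$ and $\nabla f$ on $\mathbb R^n$, with $n=9T$. There is a function $f$, convex along one subspace and concave along a complementary one, with a stationary point of norm $1$, such that $\|\nabla f\|\ge1/2$ at the first $T$ queries. The Lipschitz constant of $\nabla f$ is bounded by an absolute constant.*

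*Proof* The two constructions are given in the Appendix. ∎

Part (a) adapts the known difficulty of solving orthogonal linear systems without the transpose [3]. Part (b) uses the standard technique of revealing coordinates gradually [2].

## 6 CONCLUSIONS AND PERSPECTIVES

Like an indefinite linear system, a smooth convex–concave problem with an orthogonal splitting can be solved without knowing which directions to minimize and which to maximize. The cost is polynomial in $1/\varepsilon$ and independent of the dimension, even when the Hessian vanishes on open sets. Long chords take over where the fellow direction vanishes, and the homotopy takes the place of the unavailable regularization.

The result concerns complexity. The exponent and the constants are too large for practical use, and we report no experiments. We have not determined the optimal exponent, which lies between 1 and 14. In particular, we do not know whether ignorance of $S$ costs more than a constant factor. The nonsmooth case is also left open, since the concavity of (2) in $p$ depends on a Lipschitz gradient.

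## A APPENDIX

**Proof of Theorem 5.1(a).** Fix a unit vector $v$. We answer each query $z$ with $Bz-v$, building a linear isometry $B$ on the span of the queries as we go. When a query enlarges this span, we map the new unit direction, orthogonal to the old span, to a unit vector orthogonal to $v$ and to all earlier images. Then $Bz\perp v$, so every answer has norm at least $1$.

After $T$ queries, choose a subspace $X$ of dimension $2T+1$ containing $v$, the queries and their images. Extend $B$ to an orthogonal map of $X$. Identify $X^\perp$ isometrically with a second copy of $X$, and set

$$F(z,z')=(Bz-v,\,-B^{\mathrm T}z'),\qquad J(z,z')=(z',z).$$

The map $F$ is an affine isometry, agrees with all the answers, and vanishes at $(B^{\mathrm T}v,0)$. The linear part of $JF$ is skew-symmetric, so $JF$ is monotone.

**Proof of Theorem 5.1(b).** Let $d=2T$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\mathbb R^d$, and let $E$ be the shift with $E\mathbf e_j=\mathbf e_{j+1}$ for $j<d$ and $E\mathbf e_d=0$. The matrices $M=I-E$ and $M'=E^{\mathrm T}-I/2$ are invertible. The unit vector $u^*=(1,\dots,1)^{\mathrm T}/\sqrt d$ satisfies $Mu^*=\mathbf e_1/\sqrt d$.

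Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1/4,\infty)$. On $(\mathbb R^d)^4$ define

$$h(u,u',w,w')=u'_1\Big(1-\chi\big(\|u-u^*\|^2+\|u'\|^2\big)\Big)+\langle w,M(u-u^*)\rangle+\langle w',M'u'\rangle .$$

The Hessian of $h$ is bounded by an absolute constant, and $(u^*,0,0,0)$ is a stationary point.

For $K>0$ consider the complementary subspaces

$$X_\pm=\{(u,u',\pm KMu,\pm KM'u'):\ u,u'\in\mathbb R^d\}.$$

Along a direction in $X_\pm$, the last two terms of $h$ have second derivative $\pm2K(\|Mu\|^2+\|M'u'\|^2)$. The first term contributes $O(\|u\|^2+\|u'\|^2)$. For large $K$, the function $h$ is therefore convex along $X_+$ and concave along $X_-$.

Let $\mathcal V_k$ consist of the vectors whose four blocks are supported on their first $k$ coordinates, with $\mathcal V_0=\{0\}$. On $\mathcal V_k$ with $k\le T$ we have $\|u-u^*\|^2\ge1/2$, so

$$\nabla h=\big(M^{\mathrm T}w,\ \ \mathbf e_1+M'^{\mathrm T}w',\ \ Mu-\mathbf e_1/\sqrt d,\ \ M'u'\big)\in\mathcal V_{k+1}.$$

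For $\xi=(1,\tfrac12,\dots,2^{1-d})^{\mathrm T}$, the vector $M'\xi$ is a multiple of $\mathbf e_d$. Hence $\langle\xi,\mathbf e_1+M'^{\mathrm T}w'\rangle=1$ on $\mathcal V_T$. Since $\|\xi\|<2$, we get $\|\nabla h\|\ge1/2$ on $\mathcal V_T$.

Finally, let $f(y)=h(R^{\mathrm T}y)$, where $R\in\mathbb R^{9T\times8T}$ has orthonormal columns chosen during the run. Let $R_k$ denote the four columns that correspond to the $k$th coordinates of the four blocks. On receiving the query $y_k$, choose $R_k$ orthogonal to $y_1,\dots,y_k$ and to $R_1,\dots,R_{k-1}$. At the end, choose the remaining columns orthogonal to all queries and to the earlier columns. The dimension $9T$ leaves room for these choices.

Then $R^{\mathrm T}y_k\in\mathcal V_{k-1}$, so the $k$th answer depends only on $R_1,\dots,R_k$, and $\|\nabla f(y_k)\|\ge1/2$. The function $f$ is convex along $RX_++\ker R^{\mathrm T}$, concave along the complementary subspace $RX_-$, and stationary at the unit vector $R(u^*,0,0,0)$. ∎
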